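\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}

\title{A Short Regret Analysis for Quantum Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Lipschitz bandit, the arms form a metric space and nearby arms have nearby
mean rewards. Yi, Kang and Li showed that quantum access to the rewards allows
regret $\tilde O(T^{d_z/(d_z+1)})$ over $T$ rounds, where $d_z$ is the zooming
dimension. We give a proof of about one page that covers both of their
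algorithms, Q-LAE and Q-Zooming, under both of their noise models. The regret
equals twice the integral over $r$ of the number of rounds with gap in
$[r,2r)$, and a single packing count bounds that number. For $d_z>0$ we recover
all of their bounds and improve the logarithmic factor for Q-LAE. For $d_z=0$
we recover their bounds for Q-LAE, show that the logarithmic factors stated for
Q-Zooming are too small, and prove the tight replacement.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses among actions
whose mean rewards it does not know. The Lipschitz bandit allows infinitely many
actions and compensates by making the mean reward Lipschitz in a known metric.
With classical samples, the zooming algorithm has regret
$\tilde O(T^{(d_z+1)/(d_z+2)})$, where the zooming dimension $d_z$ measures the
size of the sets of nearly optimal arms \citep{ksu08,ksu19}.

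A quantum computer can estimate a mean to accuracy $\epsilon$ with roughly
$1/\epsilon$ queries instead of $1/\epsilon^2$ \citep{mon15}. \citet{ykl25} built
two algorithms on this fact, Q-LAE and Q-Zooming, and obtained regret
$\tilde O(T^{d_z/(d_z+1)})$. They analyze the two algorithms separately. Each
analysis divides the arms into dyadic gap classes, sums the regret of the classes
above a threshold, and optimizes the threshold. For Q-LAE this is done within
every stage, and a second optimization combines the stages.

We start instead from an identity. If $\tau(r)$ is the number of rounds in which
the arm played has gap in $[r,2r)$, then the regret is
\[
R(T)=2\int_0^1\tau(r)\,dr .
\]
It therefore suffices to count rounds at a single scale. Our contributions are
the following.
\begin{itemize}
\item We derive the regret bounds for both algorithms and both noise models from
one count of $\tau(r)$. The proof has no dyadic decomposition of the gaps, no
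per-stage regret bound, and no parameter to optimize. Its only external input is
the guarantee of the mean estimator that the algorithms call.
\item For $d_z>0$, we show that Q-LAE attains the sharper rate previously claimed
only for Q-Zooming.
\item For $d_z=0$, we give a counterexample to the logarithmic factors stated for
Q-Zooming. Our upper bound is tight on this example. The rate
$\tilde O(T^{d_z/(d_z+1)})$ holds for both algorithms and all $d_z\ge0$.
\end{itemize}
Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering
\caption{The factor $F$ in the regret bound $O(T^{d_z/(d_z+1)}F^{1/(d_z+1)})$.
Entries marked $\dagger$ fail at $d_z=0$ (Proposition~\ref{prop:zero}).}
\label{tab}
\footnotesize
\begin{tabular}{lllll}
\toprule
Algorithm & Noise & \citet{ykl25} & Here, $d_z>0$ & Here, $d_z=0$\\
\midrule
Q-LAE & bounded value & $\log^2T$ & $\log T$ & $\log^2T$\\
 & bounded variance & $\log^{7/2}T\log\log T$ & $\log^{5/2}T\log\log T$
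 & $\log^{7/2}T\log\log T$\\
\midrule
Q-Zooming & bounded value & $\log T$\ $\dagger$ & $\log T$ & $\log^2T$\\
 & bounded variance & $\log^{5/2}T\log\log T$\ $\dagger$
 & $\log^{5/2}T\log\log T$ & $\log^{7/2}T\log\log T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\citet{wan23} introduced regret minimization with quantum reward oracles for
finite-armed and linear bandits. They also used the device of halving an arm's
confidence radius each time it is selected. \citet{liu26} and \citet{hu26}
proved lower bounds for these models. The only analysis of quantum Lipschitz
bandits that we know is that of \citet{ykl25}, and both algorithms below are
theirs. Their shorter argument, the one for Q-Zooming, follows the classical
proof of \citet{ksu08} as presented by \citet[Section~4.3]{sli19}.

Our proof uses two known invariants, which we reprove. For zooming, an active
arm has gap at most a constant times its radius, and this keeps active arms apart
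\citep{ksu08}. For elimination, an optimal arm survives and all survivors are
nearly optimal \citep{fhw22}. \citet{ykl25} use both.

What we change is the passage from these invariants to regret. Our identity is a
variant of the layer-cake formula. The idea of first counting bad rounds at every
level and then converting the counts into regret appears in \citet{rv13} and in
the Uniform-PAC framework of \citet{dlb17}. For classical Lipschitz bandits,
\citet{pp26} bound the regret of an elimination method by packing numbers of
dyadic gap classes, and from these they derive an integral over the arm space.

\section{Problem Setting and Preliminaries}

We use the model of \citet{ykl25}.

\subsection{Lipschitz Bandits}

The arms form a compact metric space $(X,\D)$ of diameter at most $1$, with
closed balls $\B(x,r)$. The space is doubling: every ball can be covered by
$\lambda$ balls of half its radius. The unknown mean reward $\mu:X\to\mathbb R$
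is $1$-Lipschitz. Fix a maximizer $x^*$ and put $\mu^*=\mu(x^*)$. The \emph{gap}
of an arm is $\Delta_x=\mu^*-\mu(x)\in[0,1]$. A learner that plays
$x_1,\dots,x_T$ has regret $R(T)=\sum_{t=1}^T\Delta_{x_t}$.

\paragraph{Zooming Dimension.}
Let $X_r=\{x\in X:r\le\Delta_x<2r\}$, and let $N_z(r)$ be the least number of
balls of radius $r/3$ that cover $X_r$. The zooming dimension is the least
$d_z\ge0$ such that, for some constant $C_z$,
\begin{equation}\label{eq:dim}
N_z(r)\le C_z\,r^{-d_z}\qquad\text{for all }r\in(0,1].
\end{equation}
Our upper bounds hold for any pair $(C_z,d_z)$ satisfying \eqref{eq:dim}. The
algorithms know neither number.

\paragraph{Packing.}
An \emph{$\epsilon$-packing} of $S\subseteq X$ is a subset of $S$ whose points
are pairwise at least $\epsilon$ apart. It is finite by compactness. If it is
maximal under inclusion, then every point of $S$ is within $\epsilon$ of it,
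since a farther point could be added.

\subsection{Quantum Computation}

\paragraph{Quantum Reward Oracle.}
The reward of arm $x$ is a random variable $y^x$ with mean $\mu(x)$, accessed
through a unitary
$\mathcal O_x:|0\rangle\mapsto\sum_\omega\sqrt{P_x(\omega)}\,
|\omega\rangle|y^x(\omega)\rangle$.
Each query to $\mathcal O_x$ or $\mathcal O_x^\dagger$ is one round in which $x$
is played. We assume either \emph{bounded value}, $y^x\in[0,1]$ for all $x$, or
\emph{bounded variance}, $\operatorname{Var}(y^x)\le\sigma^2$ for all $x$. Since
$\sigma$ is only a known upper bound, we take $\sigma\ge1/4$.

\begin{lemma}[Quantum Monte Carlo; \citealp{mon15}]\label{lem:qmc}
There are absolute constants $C_1,C_2$ such that, for $\epsilon,\eta\in(0,1/2]$,
a quantum algorithm with at most $\lceil\ell(\epsilon)/\epsilon\rceil$ queries to
$\mathcal O_x$ and $\mathcal O_x^\dagger$ estimates $\mu(x)$ to within $\epsilon$
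with probability at least $1-\eta$. Here
\[
\ell(\epsilon)=
\begin{cases}
C_1\log\frac1\eta & \text{for bounded value},\\[2pt]
C_2\,\sigma\log_2^{3/2}\!\big(\tfrac{8\sigma}\epsilon\big)
\log_2\log_2\!\big(\tfrac{8\sigma}\epsilon\big)\log\frac1\eta
 & \text{for bounded variance}.
\end{cases}
\]
\end{lemma}

\paragraph{Calls and the Clean Event.}
To \emph{call $x$ with accuracy $\epsilon$} is to play $x$ for
$\lceil\ell(\epsilon)/\epsilon\rceil$ rounds and run this estimator with
$\eta=\delta/M$. Here $\delta\in(0,1)$ is the allowed failure probability, and
$M\in[2,T]$ is a bound, fixed in advance, on the number of completed calls. The
choice $M=T$ is always valid and is the one made by Q-LAE. For Q-Zooming, $M$ is
the stage count that \citet{ykl25} denote by $m$.

A \emph{run} is a sequence of calls with accuracies in
$\{\frac12,\frac14,\dots\}$, cut off at round $T$. (\citet{ykl25} omit the
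unfinished last call of Q-Zooming, which can only lower the regret.) The
\emph{clean event} is that every completed call meets its accuracy. Given the
past, each such call fails with probability at most $\delta/M$. So the clean
event has probability at least $1-\delta$.

Put $L=1+\ell(1/T)$. The noise model enters the upper bounds only through the
fact that
\begin{equation}\label{eq:cost}
\text{a call with accuracy $\epsilon$ occupies at most $L/\epsilon$ rounds.}
\end{equation}
For $\epsilon\ge1/T$ this holds because $\ell$ is nonincreasing, and for
$\epsilon<1/T$ because there are only $T$ rounds. In asymptotic statements we fix
$\lambda,C_z,d_z,\sigma$ and assume $\delta\ge1/T$, as do \citet{ykl25}. Then
\begin{equation}\label{eq:L}
L=O(\log T)\ \text{ for bounded value},\qquad
L=O(\log^{5/2}T\,\log\log T)\ \text{ for bounded variance}.
\end{equation}

\subsection{Sparse Runs}

We need only one property of the algorithms.

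\begin{definition}\label{def:sparse}
A run is \emph{sparse} if, for every $r\in(0,1]$,
\begin{enumerate}
\item[(i)] every call to an arm in $X_r$ has accuracy $\epsilon\ge r/14$, and
\item[(ii)] any two such calls with the same accuracy are made to arms at least
$r/14$ apart.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:main}
Let $K=28\lambda^4C_zL$. Every sparse run satisfies
\begin{equation}\label{eq:main}
R(T)\le
\begin{cases}
2\big(1+\frac1{d_z}\big)\,T^{\frac{d_z}{d_z+1}}K^{\frac1{d_z+1}}
 & \text{if } d_z>0,\\[4pt]
2K(1+\ln T) & \text{if } d_z=0.
\end{cases}
\end{equation}
\end{lemma}

This lemma is deterministic and is proved in Appendix~\ref{app:main}.

\section{Quantum Lipschitz Adaptive Elimination Algorithm}

Q-LAE (Algorithm~\ref{alg:lae}) maintains a region of candidate arms. In each
stage it estimates the means on a packing of the region, keeps the neighborhoods
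of the points that look nearly best, and halves the scale.

\begin{algorithm}[ht]
\caption{Q-LAE \citep{ykl25}}\label{alg:lae}
\begin{algorithmic}[1]
\STATE $\C_1\leftarrow X$
\FOR{$m=1,2,\dots$, until round $T$}
\STATE Set $\epsilon_m=2^{-m}$ and choose a maximal $\epsilon_m$-packing $\A_m$
of $\C_m$.
\STATE Call each $x\in\A_m$ once with accuracy $\epsilon_m$, obtaining
$\hat\mu(x)$.
\STATE $\hat\mu_{\max}\leftarrow\max_{x\in\A_m}\hat\mu(x)$
\STATE $\A_m^+\leftarrow\{x\in\A_m:\hat\mu(x)\ge\hat\mu_{\max}-3\epsilon_m\}$
\STATE $\C_{m+1}\leftarrow\bigcup_{x\in\A_m^+}\B(x,\epsilon_m)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:lae}
Under either noise assumption, with probability at least $1-\delta$, the run of
Q-LAE is sparse and its regret satisfies \eqref{eq:main}.
\end{theorem}

The proof is in Appendix~\ref{app:lae}. Substituting \eqref{eq:L} gives the first
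two rows of Table~\ref{tab}, and hence Theorems~4.2 and~4.3 of \citet{ykl25} for
every $d_z\ge0$. For $d_z>0$ it improves both by a factor
$(\log T)^{1/(d_z+1)}$. In particular, for rewards in $[0,1]$ and $d_z>0$,
\[
R(T)=O\Big(T^{\frac{d_z}{d_z+1}}(\log T)^{\frac1{d_z+1}}\Big).
\]

\section{Quantum Zooming Algorithm}

Q-Zooming (Algorithm~\ref{alg:zoom}) maintains a set $S$ of active arms, each
with an estimate $\hat\mu(x)$ and a radius $\epsilon(x)$. \citet{ykl25} do not
specify the estimate of an arm $y$ that has not yet been called, but their clean
event takes it to be within $1$ of $\mu(y)$. We require only
$\hat\mu(y)\ge\mu(y)-1$. The initial value $0$ qualifies when the means lie in
$[0,1]$, and $+\infty$ always qualifies.

\begin{algorithm}[ht]
\caption{Q-Zooming \citep{ykl25}}\label{alg:zoom}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\FOR{each stage, until round $T$}
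\STATE If some arm $y$ lies outside $\bigcup_{x\in S}\B(x,\epsilon(x))$, add one
such $y$ to $S$ with $\epsilon(y)=1$.
\STATE Select $x\in S$ maximizing the index $I(x)=\hat\mu(x)+2\epsilon(x)$.
\STATE Halve $\epsilon(x)$.
\STATE Call $x$ with accuracy $\epsilon(x)$ and store the result as $\hat\mu(x)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:zoom}
Under either noise assumption, with probability at least $1-\delta$, the run of
Q-Zooming is sparse and its regret satisfies \eqref{eq:main}.
\end{theorem}

The proof is in Appendix~\ref{app:zoom}. With \eqref{eq:L}, it gives Theorems~5.1
and~5.3 of \citet{ykl25} for every $d_z>0$.

At $d_z=0$ our bound is larger than the ones stated there. The original proof
bounds $\sum_{i\ge0:\,2^{-i}>\alpha}2^{id_z}$ by $O(\alpha^{-d_z})$, which
requires $d_z>0$. The next result, proved in Appendix~\ref{app:zero}, shows that
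the statements themselves fail at this endpoint.

\begin{proposition}\label{prop:zero}
The instance $X=[0,1]$, $\D(x,y)=|x-y|$, $\mu(x)=1-x/4$ has $d_z=0$. Under either
noise assumption, on the clean event, Q-Zooming completes $\Omega(\log T)$ calls
that each incur regret $\Omega(L)$.
\end{proposition}

Thus $R(T)=\Theta(L\log T)$ on this instance, with probability at least
$1-\delta$. This exceeds the bounds marked $\dagger$ in Table~\ref{tab} by a
factor of order $\log(M/\delta)$. Because $M=\Omega(\log T)$, that factor is
unbounded for every valid choice of $M$, even when $\delta$ is fixed.

\begin{remark}
The estimator of \citet[Theorem~1.1]{ko23} has error at most $\sigma/n$ with
probability at least $2/3$ after $O(n)$ queries. Taking medians gives
$\ell(\epsilon)=O(\sigma\log\frac1\eta)$. With this estimator, \eqref{eq:cost}
holds with $L=O(\log T)$ under bounded variance too, so both algorithms attain
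their bounded-value rates. \citet{hu26} make the same substitution for
finite-armed and linear bandits.
\end{remark}

\section{Discussion}

The quantum rate comes from one product. At scale $r$ there are $O(r^{-d_z})$
small balls to explore, and each receives $O(L/r)$ rounds.

\paragraph{Comparison with the earlier proofs.}
The earlier analysis of Q-Zooming bounds the regret of each arm, sums over each
dyadic gap class, sums over the classes above a threshold, charges the remaining
rounds separately, and optimizes the threshold. Here one count and one identity
replace these steps, and the case $d_z=0$ appears as a harmonic sum. For Q-LAE we
also dispense with the per-stage thresholds, Jensen's inequality across stages,
the optimized cutoff on the number of stages, and the use of Assouad's embedding
theorem to change the covering radius. The Jensen step is where the earlier bound
lost its extra logarithm. Neither algorithm needs a second argument for bounded
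variance.

\paragraph{Limitations.}
Proposition~\ref{prop:zero} concerns Q-Zooming only. We prove no lower bound for
general algorithms, and we do not claim that the logarithmic factors are minimax
optimal.

\appendix

\section{Analysis of Sparse Runs}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For $r\in(0,1]$, let $\tau(r)=\#\{t\le T:x_t\in X_r\}$. By \eqref{eq:dim} and
four applications of doubling, $X_r$ is covered by at most $\lambda^4C_zr^{-d_z}$
balls of radius $r/48$. Each has diameter less than $r/14$. By sparsity, the
calls to arms of $X_r$ in one such ball have distinct accuracies, all at least
$r/14$. These accuracies are powers of $1/2$, so by \eqref{eq:cost} the calls
occupy at most $\frac{14L}r(1+\frac12+\frac14+\cdots)=\frac{28L}r$ rounds. Hence
\begin{equation}\label{eq:count}
\tau(r)\le K\,r^{-(d_z+1)}.
\end{equation}
Round $t$ is counted in $\tau(r)$ exactly when
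$r\in(\Delta_{x_t}/2,\Delta_{x_t}]$, an interval of length $\Delta_{x_t}/2$.
Also, $\tau$ takes values in $\{0,1,\dots,T\}$. Writing $|\cdot|$ for Lebesgue
measure and using \eqref{eq:count} in the last step, we get
\[
R(T)=2\int_0^1\tau(r)\,dr
=2\sum_{k=1}^T\big|\{r\in(0,1]:\tau(r)\ge k\}\big|
\le2\sum_{k=1}^T\Big(\frac Kk\Big)^{\frac1{d_z+1}} .
\]
Finally, $\sum_{k\le T}k^{-a}$ is at most $T^{1-a}/(1-a)$ for $0<a<1$, and at
most $1+\ln T$ for $a=1$.
\end{proof}

The clean event has probability at least $1-\delta$. To prove the two theorems,
it therefore remains to check that each run is sparse on that event.

\section{Analysis of Q-LAE}\label{app:lae}

\begin{proof}[Proof of Theorem~\ref{thm:lae}]
Assume the clean event. We show by induction that $x^*\in\C_m$ and that all gaps
in $\C_m$ are at most $14\epsilon_m$. This is clear for $m=1$. Suppose it holds
for a completed stage $m$. By maximality, some $z\in\A_m$ is within $\epsilon_m$
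of $x^*$, so
\[
\mu^*-2\epsilon_m\le\hat\mu(z)\le\hat\mu_{\max}\le\mu^*+\epsilon_m .
\]
Hence $z\in\A_m^+$ and $x^*\in\C_{m+1}$. Any $y\in\C_{m+1}$ is within
$\epsilon_m$ of some $x\in\A_m^+$, so
\[
\mu(y)\ge\hat\mu(x)-2\epsilon_m\ge\hat\mu_{\max}-5\epsilon_m
\ge\mu^*-7\epsilon_m=\mu^*-14\epsilon_{m+1}.
\]
This completes the induction. A call to $x\in X_r$ in stage $m$ thus has
$\epsilon_m\ge\Delta_x/14\ge r/14$, which is (i). Calls with accuracy
$\epsilon_m$ go to distinct points of an $\epsilon_m$-packing, which gives (ii).
\end{proof}

\section{Analysis of Q-Zooming}\label{app:zoom}

\begin{proof}[Proof of Theorem~\ref{thm:zoom}]
Assume the clean event. At each selection the active balls cover $X$: either no
arm was uncovered, or a ball of radius $1$ has just been added. At that moment,
\begin{equation}\label{eq:index}
I(x)\ge\mu(x)+\epsilon(x)\ \text{ for all }x\in S,\qquad
I(x)\le\mu(x)+3\epsilon(x)\ \text{ if $x$ has been called}.
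\end{equation}
We claim that $\Delta_x\le6\epsilon(x)$ for every active arm at all times. This
is trivial while $\epsilon(x)\ge1/2$. Any further halving occurs when $x$ is
selected after having been called. If $z$ is an active arm whose ball contains
$x^*$, then just before that halving
\[
\mu^*\le\mu(z)+\epsilon(z)\le I(z)\le I(x)\le\mu(x)+3\epsilon(x),
\]
which proves the claim. So an active arm in $X_r$ always has radius at least
$r/6$. This gives (i). It also shows that every arm activated later is more than
$r/6$ away from it. Since no arm is called twice with the same accuracy, (ii)
follows.
\end{proof}

\section{Q-Zooming in Zooming Dimension Zero}\label{app:zero}

The upper bounds do not depend on this appendix.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Here $\Delta_x=x/4$ and $X_r=[4r,8r)\cap[0,1]$, so $N_z(r)\le6$ and $d_z=0$.
Assume the clean event, let $T$ be large, and put $\rho=T^{-1/3}$.

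Some stage selects an arm whose radius, before halving, is at most $\rho$.
Otherwise all radii would stay above $\rho/2$. The activation rule would then
keep the active arms more than $\rho/2$ apart, and by \eqref{eq:cost} each would
be played for at most $4L/\rho$ rounds. This would give
$T\le(1+2/\rho)\,4L/\rho=O(LT^{2/3})$, contradicting \eqref{eq:L}.

Consider the moment of such a selection. All earlier calls are complete, and the
active balls cover $X$. By \eqref{eq:index}, the largest index is at most
$\mu^*+3\rho$, and so every active arm $x$ satisfies
\[
\epsilon(x)\le\Delta_x+3\rho=x/4+3\rho .
\]
There are $\Omega(\log T)$ powers of $1/4$ in $[18\rho,T^{-1/4}]$. Let $p$ be one
of them, and let $x$ be an active arm whose ball contains $p$. From
$18\rho\le p\le5x/4+3\rho$ we get $x\ge12\rho$, and therefore
\[
\epsilon(x)\le x/2\le p\le3x/2 .
\]
Distinct values of $p$ differ by a factor of at least $4$, so they give distinct
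arms $x$. Each of these arms has $\epsilon(x)\le T^{-1/4}<1$, so it has completed
a call with accuracy $\epsilon(x)$. That call incurred regret at least
\[
\frac x4\cdot\frac{\ell(\epsilon(x))}{\epsilon(x)}
\ge\frac12\,\ell(T^{-1/4})=\Omega(L).
\]
Only completed calls were counted, so the conclusion holds whether or not the
unfinished last call is played.
\end{proof}

\end{document}
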